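# Variables versus Inequalities in Formulations of the Capacity Installation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a directed graph with $n$ nodes and $m$ arcs, and a fixed set of traffic demands. The capacity vectors that can carry the traffic have two standard descriptions. One uses $m$ variables and exponentially many metric inequalities. The other is an aggregated multicommodity flow formulation with $O(nm)$ variables and inequalities.

We determine what lies between the two for the complete graph with positive demands: the smallest exact linear formulation with at most $v\ge m$ variables has
$$\Theta(n^3)\cdot 2^{\Theta((n^3/v)^2)}$$
inequalities. In particular, the fewest variables with which a polynomial size formulation is possible is of order $n^3/\sqrt{\log n}$. If the demands are integers of size at least $n^{14}$, the lower bound holds for every mixed-integer formulation in which only the capacities are integer. We also show that, for each $\varepsilon>0$, there are networks of maximum degree three on which an exact formulation with $n^{2-\varepsilon}$ variables needs $2^{n^{\Omega(1)}}$ inequalities.

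## 1 Problem Definition, Formulations and Results

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, and let $d_{ij}\ge 0$ be the demand from node $i$ to node $j$. We write $R$ for the set of capacity vectors $y\in\mathbb R_+^A$ under which all demands can be routed simultaneously, each possibly split over several paths. The *Minimum Cost Capacity Installation* (MCCI) problem asks for an integer point of $R$ of least cost. We write $P$ for the convex hull of $R\cap\mathbb Z^A$.

Bienstock, Chopra, Günlük and Tsai [4] solve MCCI in two ways: with flow variables aggregated by source, and with all flow variables projected out. They find the two approaches comparable. Both carry a large cost, the first in variables and the second in constraints. It is natural to ask whether some third formulation avoids both costs, perhaps with auxiliary variables that are not flows at all. Our objective is to answer this question, and to find the rate at which variables can be traded for constraints.

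The remainder of this section states the results and relates them to earlier work. In Section 2 we construct formulations that interpolate between the two extremes. Section 3 contains a consequence of having few variables. We use it in Section 4 to prove that the construction is optimal, and in Section 5 to treat sparse networks and cut inequalities.

### 1.1 The Multicommodity and Capacity Formulations

The *aggregated multicommodity formulation* has one commodity for each source, and one flow variable for each commodity and arc. Besides flow conservation equations it has $O(nm)$ inequalities, namely the capacity constraints and nonnegativity.

The *capacity formulation* has only the variables $y$. By the theorem of Iri [10] and Onaga and Kakusho [13], a vector $y\ge0$ belongs to $R$ if and only if it satisfies the *metric inequality*
$$wy\ \ge\ \sum_{i,j} d_{ij}\,\mathrm{dist}_w(i,j) \tag{1}$$
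for every $w\in\mathbb R_+^A$, where $\mathrm{dist}_w$ is shortest path length under $w$. On the complete graph we call $w\ge0$ a *metric* if $w_{ik}\le w_{ij}+w_{jk}$ for all distinct $i,j,k$. Symmetry is not required. For a metric, (1) reads $wy\ge wd$.

### 1.2 General Formulations

A *formulation* with $v$ variables and $N$ inequalities consists of

- a polyhedron $Q\subseteq\mathbb R^v$, defined by $N$ linear inequalities and any number of linear equations, and
- an affine map $\pi:\mathbb R^v\to\mathbb R^A$ that gives the capacities.

It may depend in any way on $G$ and $d$, and its coefficients may be arbitrary real numbers. It is *exact* if $\pi(Q)=R$. Our main result is the following.

**Theorem 1.1** *There are absolute constants $c_1,c_2>0$ with the following property. Let $G$ be the complete directed graph on $n\ge3$ nodes, let all demands be positive, and let $v\ge n(n-1)$. The least number $N$ of inequalities in an exact formulation with at most $v$ variables satisfies*
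$$c_1\,n^3\,2^{\,c_1(n^3/v)^2}\ \le\ N\ \le\ c_2\,n^3\,2^{\,c_2(n^3/v)^2}. \tag{2}$$

Thus the two formulations above are the ends of a single curve. A formulation with $O(n^3)$ inequalities needs $\Omega(n^3)$ variables. With $n^k$ inequalities, for fixed $k>3$, the optimal number of variables is $\Theta(n^3/\sqrt{\log n})$. A formulation with $O(n^2)$ variables needs $2^{\Omega(n^2)}$ inequalities, like the capacity formulation itself.

The lower bound cannot be avoided by adding cutting planes or, when the demands are large, by relying on integrality.

**Theorem 1.2** *On the complete directed graph with $n\ge3$ nodes, the lower bound in (2) also holds in each of the following cases.*

*(i) The demands are positive integers and $P\subseteq\pi(Q)\subseteq R$.*

*(ii) The demands are integers of size at least $n^{14}$ and $\pi(Q)\cap\mathbb Z^A=R\cap\mathbb Z^A$.*

Case (ii) covers every correct mixed-integer model whose only integrality requirement is on the capacities, however weak its LP-relaxation.

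The square in (2) is due to metric inequalities other than cuts. Let $R_{\rm cut}$ be the set of $y\ge0$ satisfying $y(\delta^+(X))\ge d(\delta^+(X))$ for all $X\subseteq V$.

**Theorem 1.3** *Under the assumptions of Theorem 1.1, the least number of inequalities in a formulation with at most $v$ variables and $R\subseteq\pi(Q)\subseteq R_{\rm cut}$ is $\Theta(n^3)\cdot2^{\Theta(n^3/v)}$.*

The real-life networks of [4] are sparse. Sparsity alone does not permit a compact formulation with far fewer than $nm$ variables.

**Theorem 1.4** *Consider formulations with $P\subseteq\pi(Q)\subseteq R$. These include the exact ones.*

*(i) For each integer $\ell\ge1$ there are a constant $c_\ell>0$ and arbitrarily large networks, with 0-1 demands and $m=\Theta(n^{1+1/\ell})$ arcs, on which every such formulation has*
$$N\ \ge\ c_\ell\, nm\,2^{\,c_\ell (nm/v)^{1/\ell}}.$$

*(ii) For each $\varepsilon>0$ there are $\delta>0$ and arbitrarily large networks, with 0-1 demands and maximum degree three, on which every such formulation with $v\le n^{2-\varepsilon}$ has $N\ge2^{n^\delta}$.*

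All four theorems concern formulations that are correct for every cost vector. They do not bound the number of cuts that an algorithm generates for one given cost vector.

### 1.3 Related Work

The choice of commodities and the use of metric inequalities are surveyed in [1]; see also [2, 5]. For symmetric metrics, the end $v=m$ of the curve corresponds to known counts. The metric cone has $2^{\Omega(n^2)}$ extreme rays [3] and $2^{O(n^2)}$ faces [8]. Such counts say nothing once $v$ exceeds a constant multiple of $n^2$.

Lower bounds for extended formulations go back to Yannakakis [14] and usually concern the number of inequalities. See [6, 7], and [15] for a recent near-cubic bound for spanning trees. Other work bounds the number of integer variables [9], or forbids auxiliary variables altogether [11]. We know of no earlier lower bound on the number of variables in multicommodity flow formulations that exceeds the dimension of $R$ by more than a constant factor.

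## 2 Block Formulations

In this section $G$ is complete. For $U\subseteq V$, let $A(U)$ be the set of arcs with both ends in $U$. Let $\mathcal C_U\subseteq\mathbb R^{A(U)}$ be the cone generated by the unit vectors $e_{ij}$ and the vectors $e_{ij}+e_{jk}-e_{ik}$, for distinct $i,j,k\in U$. A generator of the second kind diverts traffic from arc $(i,k)$ through node $j$. The first claim is essentially the triples formulation of [5].

**Claim 2.1** $R=\{y\ge0 \mid y-d\in\mathcal C_V\}$.

**Proof:** For $w\ge0$, the vector $\mathrm{dist}_w$ is a metric, is at most $w$, and gives the same right-hand side in (1). So $y\ge 0$ is in $R$ if and only if $w(y-d)\ge0$ for all metrics $w$. The metrics form the dual cone of $\mathcal C_V$, and Farkas' Lemma completes the proof. □

The next bound is a directed version of the one in [8].

**Claim 2.2** *If $e=|A(U)|$, then $\mathcal C_U$ has at most $2^{5e}$ facets.*

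**Proof:** The cone is full-dimensional, so each facet contains $e-1$ linearly independent generators. Their sum lies in the relative interior of the facet and hence determines it. The sum is an integer vector of $\ell_1$-norm at most $3e$. There are at most $2^e\binom{4e}{e}\le2^{5e}$ such vectors. □

**Claim 2.3** *The upper bounds in Theorems 1.1 and 1.3 hold.*

**Proof:** Suppose first that $v\ge21n^2$, and let $g=\min\{n,\lfloor v/(7n^2)\rfloor\}\ge 3$. Split $V$ into $g$ groups of at most $2n/g$ nodes. Call the union of three groups a *block*. Each generator of $\mathcal C_V$ is supported in a block. By Claim 2.1, the system
$$y=d+\sum_{U\text{ a block}}z_U,\qquad y\ge0,\qquad z_U\in\mathcal C_U\ \text{ for each block }U \tag{3}$$
is therefore an exact formulation.

A block has at most $6n/g$ nodes. So (3) has at most $n^2+\binom g3\,36n^2/g^2\le7gn^2\le v$ variables. By Claim 2.2 it has at most $n^2+n^3\,2^{180(n/g)^2}$ inequalities. Since $n/g\le\max\{1,14n^3/v\}$, this proves the upper bound in (2).

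For Theorem 1.3, replace $z_U\in\mathcal C_U$ by the inequalities $z_U(\delta^+(X)\cap A(U))\ge0$ for $X\subseteq U$. There are at most $2^{6n/g}$ of these, and they are valid for $\mathcal C_U$. Summed over the blocks, they imply all the cut inequalities.

If $v<21n^2$, use the variables $y$ alone. The two polyhedra $R$ and $R_{\rm cut}$ need at most $n^2+2^{5n^2}$ and $n^2+2^n$ inequalities respectively, and $n<21n^3/v$. □

## 3 Slack Functions

Fix a formulation and points $y^T\in\pi(Q)$, indexed by a set $\Omega$ with $\omega$ elements. Choose $z^T\in Q$ with $\pi(z^T)=y^T$. Each inequality of $Q$ defines a nonnegative function on $\Omega$, whose value at $T$ is the slack of the inequality at $z^T$. Add the constant function 1, discard the zero functions, and scale each remaining function to have maximum 1.

Let $F$ be the resulting family, and let $\rho$ be the dimension of its span. All members of $F$ are affine functions of $z^T$, so
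$$\rho\le|F|\le N+1,\qquad \rho\le v+1. \tag{4}$$
In all our applications $\pi(Q)$ is full-dimensional and is not the whole space. Thus $N,v\ge1$, and we may replace the bounds in (4) by $2N$ and $2v$.

The first claim is the factorization argument of Yannakakis [14].

**Claim 3.1** *If $wy\ge w_0$ is valid for $\pi(Q)$, then the function $T\mapsto wy^T-w_0$ is a nonnegative combination of members of $F$.*

**Proof:** By LP duality, $w\pi(z)-w_0$ agrees on $Q$ with a nonnegative constant plus a nonnegative combination of the slacks. Evaluate at the points $z^T$. □

The number of variables enters only through the next claim, a standard rank argument. Let $Y\subseteq\Omega$ and let $s\ge1$ be an integer. Call $T\in Y$ *$s$-isolated in $Y$* if there is $f\in F$ with $f(T)>0$ such that at most $s$ elements $T'\in Y$, counting $T$ itself, satisfy $f(T')\ge f(T)/\omega$.

**Claim 3.2** *At most $2s\rho$ elements of $Y$ are $s$-isolated in $Y$.*

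**Proof:** For each $s$-isolated $T$ choose a function $f_T$ as in the definition. Join two such elements $T\neq T'$ by an edge if $f_T(T')\ge f_T(T)/\omega$, or if the same holds with their roles reversed. Any $k$ elements span at most $(s-1)k$ edges, so this graph is $(2s-1)$-colorable.

On one color class, the matrix with entries $f_T(T')/f_T(T)$ has unit diagonal and all other entries in $[0,1/\omega)$. It is strictly diagonally dominant, hence nonsingular. So each class has at most $\rho$ elements. □

## 4 The Complete Graph on n Nodes

Throughout this section $G$ is complete, and the formulation is as in Theorem 1.1 or Theorem 1.2. Choose disjoint node sets $I,J,K$, each of size $\lfloor n/3\rfloor$, and let $\Omega=I\times J\times K$. Then $(n/5)^3\le\omega\le(n/3)^3$. With $\Delta$ the smallest demand, put
$$y^T=d+\Delta(e_{ij}+e_{jk}-e_{ik}),\qquad T=(i,j,k)\in\Omega. \tag{5}$$
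These points lie in $R$, and are integral if $d$ is. So they lie in $\pi(Q)$ in all cases. Define $F$ and $\rho$ as in Section 3, and let
$$q=\lfloor\omega/(216\rho)\rfloor .$$
We assume $q\ge1$ until the end of the section.

The plan is as follows. We draw a random metric inequality. By Claim 3.1 its slack is built from members of $F$ that are negligible wherever the inequality is tight. By Claim 3.2 these members cannot be concentrated on a few triples. The tight triples leave them only one way to spread, and a member that spreads in this way is compatible with only one value of each of $q^2/2$ independent bits.

### 4.1 A Family of Metric Inequalities

A *labeling* $\lambda$ gives each node of $I\cup J$ one of the labels $\circ$ and $*$, or one of the *colors* $1,\dots,q$. It gives each node of $K$ the label 0 or 1. Let $x=(x_{k\gamma})$ be a 0-1 vector indexed by the nodes $k\in K$ and the colors $\gamma$. For $i\in I$, $j\in J$ and $k\in K$, define
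$$
a_{ik}=\lambda_k\cdot\begin{cases}1&\lambda_i=\circ\\0&\lambda_i=*\\x_{k\gamma}&\lambda_i=\gamma,\end{cases}
\qquad\qquad
b_{jk}=\lambda_k\cdot\begin{cases}1&\lambda_j=\circ\\0&\lambda_j=*\\1-x_{k\gamma}&\lambda_j=\gamma.\end{cases}
$$
Let $\mu_{ij}=0$ if $\lambda_i=\circ$, or $\lambda_j=\circ$, or $i$ and $j$ have the same color. Otherwise let $\mu_{ij}=1$. Finally, put
$$S(i,j,k)=\mu_{ij}+a_{ik}+b_{jk}-\lambda_k .$$
If $\lambda_k=0$, then $S(i,j,k)=\mu_{ij}$. If $\lambda_k=1$, its value is given in Table 1. In particular $0\le S\le2$.

| | $\lambda_j=\circ$ | $\lambda_j=*$ | $\lambda_j=\beta$ |
|---|---|---|---|
| $\lambda_i=\circ$ | $1$ | $0$ | $1-x_{k\beta}$ |
| $\lambda_i=*$ | $0$ | $0$ | $1-x_{k\beta}$ |
| $\lambda_i=\alpha$ | $x_{k\alpha}$ | $x_{k\alpha}$ | $0$ if $\alpha=\beta$, and $1+x_{k\alpha}-x_{k\beta}$ otherwise |

Table 1: The value of $S(i,j,k)$ when $\lambda_k=1$. Here $\alpha$ and $\beta$ are colors.

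**Claim 4.1** *There is a metric $w$ with values in $\{1,2,3\}$ such that $w_{ij}+w_{jk}-w_{ik}=S(i,j,k)$ on $\Omega$.*

**Proof:** For $(i,j,k)\in\Omega$ put $w_{ij}=1+\mu_{ij}$, $w_{jk}=1+b_{jk}$ and $w_{ik}=2+\lambda_k-a_{ik}\in\{2,3\}$. Give every other arc weight 2. The stated identity holds.

Every two-arc path has length at least 2, so only an arc $(i,k)$ from $I$ to $K$ could violate a triangle inequality. A two-arc path from $i$ to $k$ through $J$ is long enough because $S\ge0$. Any other such path has length at least 4. □

Call a triple *critical* if its labels are $(\circ,\circ,1)$. For $f\in F$, let
$$X_f=\{T\in\Omega\mid f(T)\ge1/(3\omega^3)\}.$$
This set does not depend on $\lambda$ or $x$.

**Claim 4.2** *For every $\lambda$, every $x$ and every critical triple $T$, there is $f\in F$ such that $f(T)\ge1/(3\omega)$ and $S>0$ on $X_f$.*

**Proof:** We first show that $S+\eta$ is a nonnegative combination of members of $F$, for some constant $\eta$ with $0\le\eta<1/(3\omega^4)$. Take $w$ from Claim 4.1. If $\pi(Q)\subseteq R$, apply Claim 3.1 to $wy\ge wd$. Its slack at $y^T$ is $\Delta S(T)$, so $\eta=0$ works.

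Now consider case (ii) of Theorem 1.2. The polyhedron $\pi(Q)$ contains $d+\mathbb Z_+^A$, so its recession cone contains $\mathbb R_+^A$. Hence $y\in\pi(Q)$ implies $\lceil y\rceil\in\pi(Q)\cap\mathbb Z^A\subseteq R$. It follows that $wy\ge wd-3n^2$ is valid for $\pi(Q)$. Claim 3.1 gives the assertion with $\eta=3n^2/\Delta\le3n^{-12}<1/(3\omega^4)$.

By Carathéodory's theorem, we can write $S+\eta=\sum_f\theta_f f$ with $\theta\ge0$ and at most $\omega$ nonzero terms. Since $S(T)=1$, some term has $\theta_ff(T)\ge1/\omega$. As $f$ has maximum 1 and $S+\eta\le3$, we get $1/\omega\le\theta_f\le3$. Thus $f(T)\ge1/(3\omega)$. If $S(T')=0$, then $f(T')\le\eta\omega<1/(3\omega^3)$, so $T'\notin X_f$. □

### 4.2 The Spread of a Slack Function

From now on all labels and bits are independent and random. A node of $I\cup J$ receives each of $\circ$ and $*$ with probability $1/3$, and each color with probability $1/(3q)$. The labels in $K$ and the bits $x_{k\gamma}$ are uniform. A given triple is critical with probability $1/18$.

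Let $Y_1(\lambda)$ be the set of triples $(i,j,k)$ in which $i$ and $j$ have the same color and $\lambda_k=0$. For any triple $T$ and color $\gamma$, let $\lambda^{T,\gamma}$ be obtained from $\lambda$ by changing the labels of $T$ to $(\gamma,\gamma,0)$. Call $\gamma$ *exceptional* for $T$ if $T$ is 1-isolated in $Y_1(\lambda^{T,\gamma})$. Call $T$ *bad* if more than $q/2$ colors are exceptional for it. Two facts follow directly from these definitions.

(a) The set of exceptional colors for $T$ does not depend on the three labels of $T$.

(b) Changing a label from $\circ$ to $*$, or back, does not change the set of bad triples.

**Claim 4.3** *The expected number of triples that are both critical and bad is at most $4q\rho$.*

**Proof:** A triple has labels $(\gamma,\gamma,0)$ with probability $1/(18q^2)$. By (a), the expected number of 1-isolated elements of $Y_1(\lambda)$ is therefore
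$$\frac1{18q^2}\sum_{T,\gamma}\Pr[\gamma\text{ is exceptional for }T].$$
By Claim 3.2 this is at most $2\rho$. So the sum is at most $36q^2\rho$, and the expected number of bad triples is at most $72q\rho$. By (a) again, a triple is critical independently of whether it is bad. □

Say that $f$ *tests* the pair $(k,\gamma)$ if $X_f$ contains a triple with last node $k$ and labels $(\gamma,\circ,1)$ or $(\circ,\gamma,1)$. This depends on $\lambda$ but not on $x$. By Table 1, if $f$ tests $(k,\gamma)$, then at most one value of $x_{k\gamma}$ is compatible with $S>0$ on $X_f$.

**Claim 4.4** *Suppose that $S>0$ on $X_f$. Let $T=(i,j,k)$ be critical and not bad, with $f(T)\ge1/(3\omega^2)$. Then $f$ tests $(k,\gamma)$ for at least $q/2$ colors $\gamma$.*

**Proof:** Let $\gamma$ be a color that is not exceptional for $T$. Then $Y_1(\lambda^{T,\gamma})$ contains a triple $T'=(i',j',k')\ne T$ with $f(T')\ge f(T)/\omega$. Thus $T'\in X_f$ and $S(T')>0$. Under the original labeling $\lambda$, the pair $(i',j')$ has labels

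- $(\beta,\beta)$ for some color $\beta$, if $i'\ne i$ and $j'\ne j$;
- $(\circ,\gamma)$ or $(\gamma,\circ)$, if exactly one of $i'=i$ and $j'=j$ holds;
- $(\circ,\circ)$, if both hold.

In every case $\mu_{i'j'}=0$, so $S(T')>0$ forces $\lambda_{k'}=1$. But $k'$ has label 0 in $\lambda^{T,\gamma}$, and so $k'=k$. The first case would now give $S(T')=0$, and the third would give $T'=T$. Hence the second case holds, and $f$ tests $(k,\gamma)$. □

We next show that Claim 4.4 usually applies to many nodes $k$ at once. Let $Y_2(\lambda)$ be the set of triples that have labels $(*,*,1)$ and are not bad. For a critical triple $T=(i,j,k)$, let $\lambda^T$ be obtained by changing the labels of $i$ and $j$ to $*$. If $T$ is not bad, then $T\in Y_2(\lambda^T)$ by (b). Call $T$ *good* if it is critical, not bad, and not $q$-isolated in $Y_2(\lambda^T)$.

**Claim 4.5** *The expected number of good triples is at least $\omega/36$.*

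**Proof:** Fix $T$. The map $\lambda\mapsto\lambda^T$ is a bijection from the labelings in which $T$ is critical to those in which $T$ has labels $(*,*,1)$. It preserves probabilities and, by (b), the set of bad triples.

Summing over $T$, the expected number of critical triples that are neither bad nor good equals the expected number of $q$-isolated elements of $Y_2(\lambda)$. By Claim 3.2 this is at most $2q\rho$. With Claim 4.3, the expected number of good triples is at least $\omega/18-6q\rho\ge\omega/36$. □

Let $E_f$ be the event that $S>0$ on $X_f$ and $f$ tests at least $q^2/2$ pairs.

**Claim 4.6** *For every $\lambda$ and $x$, each good triple lies in $X_f$ for some $f\in F$ for which $E_f$ occurs.*

**Proof:** Let $T=(i,j,k)$ be good, and take $f$ from Claim 4.2. Then $T\in X_f$. More than $q$ triples $T'\in Y_2(\lambda^T)$ satisfy $f(T')\ge f(T)/\omega\ge1/(3\omega^2)$. They all lie in $X_f$, so $S(T')>0$ for each of them.

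Under $\lambda$, the first two labels of such a triple $T'$ are in $\{\circ,*\}$ and the third is 1. By Table 1, $T'$ must be critical. Since only $i$ and $j$ were relabeled, $T'=(i,j,k')$ for some $k'$. By (b), $T'$ is not bad under $\lambda$. These triples have distinct last nodes, and Claim 4.4 applies to each. □

### 4.3 Counting the Inequalities

**Claim 4.7** *Every $f\in F$ satisfies $|X_f|\,\Pr[E_f]\le(18q)^3\,2^{-q^2/4}$.*

**Proof:** Given $\lambda$, the tested pairs are fixed, and each of them prescribes a different bit of $x$. Hence
$$\Pr[E_f]\le2^{-q^2/2}. \tag{6}$$

For a second bound, let $u=|X_f|^{1/3}$. The triples of $X_f$ use at least $u$ nodes from one of $I$, $J$ and $K$. Choose one triple of $X_f$ through each of these nodes. Regard the bits $x_{k\gamma}$ as belonging to node $k$, and condition on all random choices belonging to the other two node sets. The chosen triples then have $S=0$ independently. We check that each does so with probability at least $1/(8q)$.

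Suppose the set is $I$. If $\lambda_k=0$, the label $\lambda_i=\circ$ gives $S=0$. If $\lambda_k=1$, each column of Table 1 has a zero, in row $*$ or in the row of the same color. So the probability is at least $1/(3q)$. The case of $J$ is the same, with rows and columns exchanged.

Suppose the set is $K$. If $\mu_{ij}=0$, then $S=0$ whenever $\lambda_k=0$. If $\mu_{ij}=1$, then $S=0$ whenever $\lambda_k=1$ and $a_{ik}=b_{jk}=0$. This prescribes $\lambda_k$ and at most two distinct bits, so it has probability at least $1/8$.

It follows that
$$\Pr[E_f]\le e^{-u/(8q)}. \tag{7}$$
The geometric mean of (6) and (7) gives $|X_f|\Pr[E_f]\le2^{-q^2/4}\,u^3e^{-u/(16q)}$. The maximum of $u^3e^{-u/(16q)}$ is $(48q/e)^3<(18q)^3$. □

**Proof of Theorems 1.1 and 1.2:** The upper bound is Claim 2.3. For the lower bound, if $q\ge1$ then Claims 4.5, 4.6 and 4.7 give
$$\frac{\omega}{36}\ \le\ \sum_{f\in F}|X_f|\Pr[E_f]\ \le\ |F|\,(18q)^3\,2^{-q^2/4}.$$
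Since $q\ge\omega/(432\rho)$, we obtain
$$|F|\ge c\,\omega\,2^{\,c(\omega/\rho)^2} \tag{8}$$
for an absolute constant $c>0$. If $q=0$, then $|F|\ge\rho>\omega/216$, and (8) holds as well once $c$ is small enough. Now substitute $|F|\le2N$, $\rho\le2v$ and $\omega\ge(n/5)^3$. □

**Remark:** Convex constraints of small dimension help by at most a polynomial factor. Suppose $\pi(Q)=R$, where $Q$ is defined by linear equations and $N$ constraints, each confining at most $t$ affine functions of the variables to a convex set. Replace each of these sets by the convex hull of the images of the points $z^T$. This hull has at most $\omega^t$ facets. The resulting polyhedron contains every $z^T$ and projects into $R$, which is all that the proof uses. So the lower bound in (2) holds with $n^{3t}N$ in place of $N$.

## 5 Sparse Networks and Cut Inequalities

Fix $\ell\ge1$ and let $r=2\ell+1$. Let $\Omega=\Omega_0\times\dots\times\Omega_{2\ell}$, where the $\Omega_e$ are disjoint sets of size $D$. We write $T=(t_0,\dots,t_{2\ell})$ and read indices modulo $r$. A *window* is a set of $\ell+1$ cyclically consecutive indices. Any two indices lie in a common window. Call a function on $\Omega$ *local* if it is a sum of functions, each depending only on the coordinates in one window.

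### 5.1 A Bound for Local Functions

Given $u:\bigcup_e\Omega_e\to\{0,1\}$, let
$$\alpha(T)=\sum_{e=0}^{\ell}u(t_e),\qquad \beta(T)=\sum_{e=\ell+1}^{2\ell}u(t_e),\qquad S_u=\mathbf 1[\alpha=0]-\beta+\alpha\beta+\binom{\beta}{2}.$$
This is a variant of the quadratic slack functions used for the correlation polytope in [7]. The first term depends on one window and the rest is quadratic in the $u(t_e)$, so $S_u$ is local.

If $\alpha=0$, then $S_u=(\beta-1)(\beta-2)/2$. If $\alpha\ge1$, then $S_u=(\alpha-1)\beta+\binom\beta2$. Hence $S_u\ge0$. We call $T$ *critical* if $\alpha=\beta=0$, in which case $S_u(T)=1$. We also note that
$$S_u=0\quad\text{if }\ \beta=0<\alpha,\qquad\qquad S_u=0\quad\text{if }\ \alpha+\beta=1. \tag{9}$$

**Claim 5.1** *If every $S_u$ is a nonnegative combination of members of $F$, then $|F|\ge c\,\omega\,2^{\,c(\omega/\rho)^{1/\ell}}$, where $c>0$ depends only on $\ell$.*

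**Proof:** Let $s=\lfloor\omega/(2^{r+2}\rho)\rfloor$. If $s=0$, the claim follows from $|F|\ge\rho$, so assume $s\ge1$. In this proof $X_f$ denotes the support of $f$, and $u$ is uniformly random.

Let $Y(u)$ be the set of tuples with $\alpha=\ell+1$ and $\beta=0$. For a critical $T$, obtain $u^T$ from $u$ by changing the values at $t_0,\dots,t_\ell$ to 1. Call $T$ *good* if it is critical and not $s$-isolated in $Y(u^T)$. As in Claim 4.5, the expected number of good tuples is at least $\omega/2^r-2s\rho\ge\omega/2^{r+1}$.

For $f\in F$, let $h_f$ be the largest number of values that any one coordinate takes on the critical tuples of $X_f$. Then $X_f$ contains at most $h_f^{\,r}$ critical tuples.

Let $T$ be good. By hypothesis there is $f$ with $T\in X_f$ and $S_u>0$ on $X_f$. The set $X_f\cap Y(u^T)$ has more than $s$ elements. Each has $\beta=0$ under $u$, so it is critical by (9). It therefore agrees with $T$ in coordinates $0,\dots,\ell$. Only $\ell$ coordinates remain, so $h_f>s^{1/\ell}$.

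Next we show that, for every $f$ and $h$,
$$\Pr[\,S_u>0\text{ on }X_f,\ h_f=h\,]\le r\,2^{-h}. \tag{10}$$
Fix a coordinate $e$ and condition on $u$ outside $\Omega_e$. Let $Z$ be the set of values of $t_e$ on those tuples of $X_f$ at whose other coordinates $u$ vanishes. If $S_u>0$ on $X_f$, then $u=0$ on $Z$ by (9). In that case $Z$ is exactly the set of values of $t_e$ on the critical tuples of $X_f$. When $|Z|=h$, the probability that $u=0$ on $Z$ is $2^{-h}$. Summing over $e$ gives (10).

Counting the good tuples, we conclude that
$$\frac{\omega}{2^{r+1}}\ \le\ |F|\sum_{h>s^{1/\ell}}r\,h^r\,2^{-h}\ \le\ |F|\;2^{-s^{1/\ell}/2}\sum_{h\ge1}r\,h^r\,2^{-h/2}.$$
The last sum depends only on $\ell$, and $s\ge\omega/(2^{r+3}\rho)$. □

### 5.2 Cut Inequalities

**Proof of Theorem 1.3:** The upper bound is Claim 2.3. For the lower bound, take $\ell=1$, $(\Omega_0,\Omega_1,\Omega_2)=(I,J,K)$, and the points (5). Here $S_u(i,j,k)$ is 1 if $u(i)=u(j)=u(k)$, and 0 otherwise.

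Let $X$ consist of the nodes of $I\cup K$ with $u=1$ and the nodes of $J$ with $u=0$. Let $w$ be the incidence vector of $\delta^+(X)$. Then $w_{ij}+w_{jk}-w_{ik}$ is 1 when $X\cap\{i,j,k\}$ is $\{j\}$ or $\{i,k\}$, and is 0 otherwise. So the cut inequality of $X$ has slack $\Delta S_u(T)$ at $y^T$. Now apply Claims 3.1 and 5.1, and (4). □

### 5.3 Sparse Networks

We use the layered graph with which Lincoln, Vassilevska Williams and Williams [12] reduce cliques to cycles, with a different orientation.

For each index $e$ there is a layer of nodes $L_e=\Omega_e\times\dots\times\Omega_{e+\ell-1}$. For each $(t_e,\dots,t_{e+\ell})$, one arc joins $(t_e,\dots,t_{e+\ell-1})\in L_e$ and $(t_{e+1},\dots,t_{e+\ell})\in L_{e+1}$. If $0\le e<\ell$, this is a *forward* arc, directed from $L_e$ to $L_{e+1}$. If $\ell\le e\le2\ell$, it is a *backward* arc, directed from $L_{e+1}$ to $L_e$. There is a unit demand from each node of $L_0$ to each node of $L_\ell$, and no other demand. Thus
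$$n=rD^\ell,\qquad m=rD^{\ell+1},\qquad \omega=nm/r^2.$$

A demand pair specifies $t_0,\dots,t_{2\ell-1}$. It is joined by one path of $\ell$ forward arcs, by one path of $\ell+1$ backward arcs for each choice of $t_{2\ell}$, and by no other path. So each $T\in\Omega$ determines a demand, its forward path, and one of its backward paths. Together the two paths use exactly the $r$ arcs given by the windows of $T$.

Let $y^0$ be the vector of arc loads when every demand uses its forward path. Obtain $y^T$ from $y^0$ by moving the demand of $T$ to the backward path of $T$. Then $y^T\in P\subseteq\pi(Q)$.

**Claim 5.2** *For every nonnegative local function $S$, there is a metric inequality whose slack at $y^T$ is $S(T)$ for all $T\in\Omega$.*

**Proof:** Write $S=\sum_eS_e$, where $S_e$ depends on $t_e,\dots,t_{e+\ell}$. We may view $S_e$ as a function on the arcs between $L_e$ and $L_{e+1}$. Give a backward arc the weight $\ell H+S_e$ and a forward arc the weight $(\ell+1)H-S_e$, where $H$ is large enough to make all weights nonnegative.

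The backward path of $T$ is then longer than its forward path by exactly $S(T)\ge0$. So the forward paths are shortest, and (1) reads $wy\ge wy^0$. Its slack at $y^T$ is $S(T)$. □

**Proof of Theorem 1.4:** Part (i) follows from Claims 5.2, 3.1 and 5.1, together with (4).

For part (ii), choose $\ell\ge2/\varepsilon$. Replace each node by a directed path having one node for each incident arc. Attach the entering arcs to the first nodes of this path and the leaving arcs to the remaining nodes. Each demand now runs from the first node of its source's path to the last node of its destination's path.

The new network has maximum degree three and $n=2rD^{\ell+1}$ nodes. The routes of each demand correspond exactly to its old routes, so Claim 5.2 still holds, with weight zero on the new arcs. Moreover $\omega=\Theta(n^{2-1/(\ell+1)})$, so $v\le n^{2-\varepsilon}$ implies $\omega/\rho=\Omega(n^{\varepsilon/2})$. By Claim 5.1, any positive $\delta<\varepsilon/(2\ell)$ works once $D$ is large. □

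**Remark:** Unlike Theorems 1.1 and 1.3, Theorem 1.4 comes with no matching upper bound on the exponent. We do not know the exact trade-off for sparse networks.
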